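# A Short Proof of the Sure Screening Property for Feature Screening Based on Weighted Jensen-Shannon Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Deng screen ultra-high-dimensional covariates for a multi-class response by a weighted Jensen-Shannon divergence. Their main result is an exponential error bound that yields sure screening under a minimum-signal condition. This paper gives a short, self-contained proof. The index is a Lipschitz function of the square roots of the cell probabilities, and the square root of a sample proportion has Gaussian tails, so a union bound finishes the argument. For categorical covariates, and for covariates cut at fixed points, no lower bound on any probability is needed. For continuous covariates cut at sample quantiles, one counting step is added. It keeps a weakened form of the original lower bound on cell probabilities and removes both density conditions. Ranking consistency follows when the population gap stays away from zero and the dimension and number of cells satisfy a growth condition.

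## Keywords

Ultra-High-Dimensional, Weighted Jensen-Shannon Divergence, Sure Screening, Ranking Consistency, Square-Root Transformation

## 1. Introduction

In gene expression studies and similar classification problems, the number of covariates $P$ can far exceed the sample size $N$. A common first step is to score each covariate separately and discard those with low scores. Fan and Lv [1] introduced this approach along with its basic guarantee, sure screening: every important covariate is kept with probability tending to one.

For categorical responses, Mai and Zou [2] used the Kolmogorov-Smirnov statistic as the score, Huang *et al.* [3] used Pearson's chi-square, and Cui *et al.* [4] compared conditional and unconditional distribution functions. Ni and Fang [5] used information gain. Jiang and Deng [6] then proposed WJS-SIS, whose score is a weighted Jensen-Shannon (JS) divergence.

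The argument in [6] appears to be the only one available for this score. It splits the error into five terms, passes tail bounds through products and ratios, and expands the logarithms. For continuous covariates it adapts a quantile lemma from [5], which needs bounds on densities. In a related problem, Corander *et al.* [7, Theorem 9] obtained an exponential bound for an estimated JS divergence by a first-order expansion, assuming positive cell probabilities. Both arguments have to avoid the singularity of the logarithm at zero, as does any direct combination of the mean value theorem with Hoeffding's inequality.

On the square-root scale this singularity disappears. The categorical theorem then follows from one derivative, one binomial tail bound and a union bound. Empty cells and rare classes need no separate treatment.

The ingredients have precedents. The entropy form of the JS divergence is in Lin [8], and the tail bound is due to Okamoto [9]. Continuity on the square-root scale is known in other forms: Endres and Schindelin [10] showed that $\sqrt{JS}$ is a metric, and Liu *et al.* [11] showed that conditional entropy given a classical variable is Lipschitz in angular distance. Mai and Zou [12] compared sample-quantile slices with population slices for another screening score. The contribution here is to combine elementary forms of these ideas into a proof of the theorems of [6]. None of the cited results is assumed.

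Section 2 defines the method. Section 3 states the theorems and compares them with those of [6]. Section 4 concludes, and the appendix contains the proofs.

## 2. Method

### 2.1. Basic Assumption

Let $(x_{i1},\dots,x_{iP},y_i)$, $1\le i\le N$, be independent copies of $(X_1,\dots,X_P,Y)$, where $Y\in\{1,\dots,R\}$ and $R\ge2$. The distribution may depend on $N$, and the covariates may be dependent. In limit statements $R$ is fixed, as in [6]. Let $D$ index the important covariates, those not independent of $Y$, and let $d_0=|D|$.

Each $X_j$ is grouped into $K_j\ge2$ cells, and $K=\max_jK_j$. Two kinds of cells occur in [6].

**Fixed cells.** The covariate is categorical, or is cut at nonrandom points. This includes the standard normal quantiles used in Sections 2 and 4 of [6].

**Quantile cells.** This is the version in the appendix of [6]. The covariate has a continuous distribution function. The population cells are $(q_{l-1},q_l]$, where $\Pr(X_j\le q_l)=l/K_j$. The sample cells are $(\hat q_{l-1},\hat q_l]$, where the $\hat q_l$ are nondecreasing and, almost surely,

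$$\big|\#\{i:x_{ij}\le\hat q_l\}-Nl/K_j\big|\le1. \tag{1}$$

In both cases the outer cut points are $\pm\infty$. Ties have probability zero, so the usual sample quantile, the order statistic of rank $\lceil Nl/K_j\rceil$, satisfies (1).

For a given $j$, let $p_{lr}$ be the probability that $X_j$ lies in population cell $l$ and $Y=r$. Let $\hat p_{lr}$ be the proportion of observations that lie in sample cell $l$ and have $y_i=r$. The margins are $a_l=\sum_rp_{lr}$ and $b_r=\sum_lp_{lr}$, and $\hat a_l,\hat b_r$ are defined likewise.

### 2.2. Information Entropy

Here $\log$ has base 2, $\ln$ is natural, and $0\log0=0$. For $u,v\ge0$, put

$$g(u,v)=(u+v)\log(u+v)-u\log u-v\log v.$$

This function is continuous and symmetric, and $g(\lambda u,\lambda v)=\lambda g(u,v)$ for $\lambda\ge0$. The JS divergence of probability vectors $U$ and $V$ is

$$JS(U\|V)=\frac12\sum_l\left(U_l\log\frac{2U_l}{U_l+V_l}+V_l\log\frac{2V_l}{U_l+V_l}\right)=1-\frac12\sum_lg(U_l,V_l).$$

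### 2.3. WJS-SIS

The index of [6] is $e_j=\sum_rb_r\,JS\big((p_{lr}/b_r)_l\,\|\,(a_l)_l\big)$, where classes of weight zero are omitted. As in the appendix of [6], the estimator $\hat e_j$ replaces every probability by its sample version. By the homogeneity of $g$, the weights cancel the denominators:

$$e_j=1-\frac12\sum_{l,r}g(p_{lr},a_lb_r),\qquad \hat e_j=1-\frac12\sum_{l,r}g(\hat p_{lr},\hat a_l\hat b_r). \tag{2}$$

The selected set, which [6] leaves implicit, is given by the usual threshold rule

$$\hat D=\{j:\hat e_j\ge cN^{-\tau}\},\qquad c>0,\quad 0\le\tau<1/2.$$

### 2.4. AWJS-SIS

The adjusted index is $w_j=e_j/\log K_j$, with estimator $\hat w_j=\hat e_j/\log K_j$. Since $|\hat w_j-w_j|\le|\hat e_j-e_j|$, every theorem below remains true when $w$ replaces $e$ in the hypotheses, the conclusions and $\hat D$.

## 3. Theoretical Properties

The conditions are numbered as in [6].

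**Condition 1 (C1).** $P=o(\exp(N^\delta))$ for some $0<\delta<1$.

**Condition 2 (C2).** There are constants with $0<c_1\le p_{lr}/b_r\le c_2<1$ for all covariates, cells and classes.

**Condition 3 (C3).** $\min_{j\in D}e_j\ge2cN^{-\tau}$.

**Condition 6 (C6).** $K=O(N^\kappa)$ for some $\kappa\ge0$.

Conditions (C4) and (C5) of [6] bound the densities from above, and the marginal densities from below by a multiple of $N^{-\rho}$. They are not used here. Condition (C2) is used only for quantile cells, and only through the following consequence.

**Condition 2′ (C2′).** There is a constant $0<c_1\le1$ with $p_{lr}\ge c_1a_lb_r$ for all $l,r$ and every covariate with quantile cells.

Summing over $l$ shows that (C2) forces $K\le1/c_1$. Condition (C2′) allows $K$ to diverge.

### 3.1. Sure Screening and Ranking Consistency

Suppose that covariates with fixed cells have at most $L$ cells, and those with quantile cells have at most $J$. Put

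$$C=\frac{c^2}{21RL},\qquad C'=\frac{c_1c^2}{225R^2J^2}.$$

Theorems 3.1-3.3 hold for every $N\ge1$, $c>0$ and $0\le\tau<1/2$. The first includes all categorical covariates.

**Theorem 3.1.** If all covariates have fixed cells, then

$$\Pr\Big(\max_{1\le j\le P}|\hat e_j-e_j|>cN^{-\tau}\Big)\le4PRL\exp\{-CN^{1-2\tau}\}. \tag{3}$$

If (C3) also holds, then

$$\Pr(D\subseteq\hat D)\ge1-4d_0RL\exp\{-CN^{1-2\tau}\}. \tag{4}$$

The second concerns continuous covariates cut at sample quantiles.

**Theorem 3.2.** If all covariates have quantile cells and (C2′) holds, then (3) holds with $(J,C')$ in place of $(L,C)$. Under (C3), so does (4).

The third allows both kinds together.

**Theorem 3.3.** Let $P_1$ covariates, indexed by $j$, have fixed cells, and let the other $P_2$, indexed by $k$, have quantile cells. Under (C2′),

$$\Pr\Big(\max_j|\hat e_j-e_j|+\max_k|\hat e_k-e_k|>2cN^{-\tau}\Big)\le4P_1RL\exp\{-CN^{1-2\tau}\}+4P_2RJ\exp\{-C'N^{1-2\tau}\}.$$

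If (C3) also holds and the two groups contain $d_1$ and $d_2$ important covariates, then

$$\Pr(D\subseteq\hat D)\ge1-4d_1RL\exp\{-CN^{1-2\tau}\}-4d_2RJ\exp\{-C'N^{1-2\tau}\}.$$

For bounded $K$, all these error terms tend to zero under (C1) with $\delta<1-2\tau$. The sure screening bounds then need only $\ln d_0=o(N^{1-2\tau})$. For diverging $K$, under (C1) and (C6), it suffices that $\delta+2\tau+\kappa<1$ for fixed cells and $\delta+2\tau+2\kappa<1$ for quantile cells.

For ranking consistency, let $D$ and $D^c$ be nonempty, and let the samples for all $N$ be defined on one probability space.

**Theorem 3.4.** Assume (C1) and (C6) with $\delta+2\kappa<1$. For any mixture of fixed and quantile cells, $\max_j|\hat e_j-e_j|\to0$ almost surely. Consequently,

$$\Pr\Big\{\liminf_{N\to\infty}\Big(\min_{j\in D}\hat e_j-\max_{j\in D^c}\hat e_j\Big)>0\Big\}=1$$

if and only if

$$\liminf_{N\to\infty}\Big(\min_{j\in D}e_j-\max_{j\in D^c}e_j\Big)>0. \tag{5}$$

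### 3.2. Comparison with the Original Statements

**Sure screening.** Theorems 3.1, 3.3 and 3.5 of [6] all assume (C2). Its printed range $l,r\in\{0,1\}$ is read here as all cells and classes, since the labels start at 1. We may therefore take $L,J\le1/c_1$, so that $C$ and $C'$ are bounded below by positive constants.

Those three theorems then follow in full from Theorems 3.1, 3.2 and 3.3 above, respectively. Continuous covariates cut at fixed points are already covered by Theorem 3.1. The prefactor $12RL$ of [6] becomes $4RL$. The prefactor $6c_6RJ$, where $c_6$ is an unspecified constant, becomes $4RJ$. The rate $N^{1-2\rho-2\tau}$ becomes $N^{1-2\tau}$, which is at least as good for every $\rho\ge0$.

**Ranking consistency.** The gap hypothesis in [6] is printed with estimated indexes, but the proof there uses a fixed positive population gap. That is hypothesis (5), which Theorem 3.4 shows to be necessary as well. Theorems 3.2 and 3.6 of [6] assume (C2), so they follow by taking $\kappa=0$, applied to each group separately in the mixed case.

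Theorem 3.4 of [6] omits (C2) and does not restrict $\kappa$. It is recovered here only for $\delta+2\kappa<1$. The union bound based on estimate (13) of [6] needs at least as much, apart from the boundary case, and some restriction is unavoidable.

To see this, let $R=P=2$, let $X_1$ and $X_2$ be uniform on $(0,1)$, and let $X_2$ be independent of $(X_1,Y)$. Let $\Pr(Y=1\mid X_1)$ equal $3/4$ for $X_1\le1/2$ and $1/4$ otherwise. Use $N$ quantile cells, cut at the order statistics. Then $e_2=0$ and $e_1\to JS\big((\tfrac34,\tfrac14)\|(\tfrac12,\tfrac12)\big)>0$, and all densities lie between $1/2$ and $3/2$. But each sample cell holds one observation, so the two sample tables differ only in the order of their rows. Hence $\hat e_1=\hat e_2$.

## 4. Conclusion

The sure screening property of WJS-SIS reduces to two elementary inequalities on the square-root scale, with one counting step for sample quantiles. The same proof shows that the density conditions of [6] are unnecessary, and that (C2) is unnecessary for fixed cells. The numerical constants and the dependence on the number of cells are not claimed to be optimal.

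## References

[1] Fan, J. and Lv, J. (2008) Sure Independence Screening for Ultrahigh Dimensional Feature Space. *Journal of the Royal Statistical Society Series B*, **70**, 849-911.

[2] Mai, Q. and Zou, H. (2013) The Kolmogorov Filter for Variable Screening in High-Dimensional Binary Classification. *Biometrika*, **100**, 229-234.

[3] Huang, D., Li, R. and Wang, H. (2014) Feature Screening for Ultrahigh Dimensional Categorical Data with Applications. *Journal of Business & Economic Statistics*, **32**, 237-244.

[4] Cui, H., Li, R. and Zhong, W. (2015) Model-Free Feature Screening for Ultrahigh Dimensional Discriminant Analysis. *Journal of the American Statistical Association*, **110**, 630-641.

[5] Ni, L. and Fang, F. (2016) Entropy-Based Model-Free Feature Screening for Ultrahigh-Dimensional Multiclass Classification. *Journal of Nonparametric Statistics*, **28**, 515-530.

[6] Jiang, Q. and Deng, G. (2023) Model-Free Ultra-High-Dimensional Feature Screening for Multi-Classified Response Data Based on Weighted Jensen-Shannon Divergence. *Open Journal of Statistics*, **13**, 822-849.

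[7] Corander, J., Remes, U., Holopainen, I. and Koski, T. (2022) Nonparametric Likelihood-Free Inference with Jensen-Shannon Divergence for Simulator-Based Models with Categorical Output. arXiv:2205.10890.

[8] Lin, J. (1991) Divergence Measures Based on the Shannon Entropy. *IEEE Transactions on Information Theory*, **37**, 145-151.

[9] Okamoto, M. (1959) Some Inequalities Relating to the Partial Sum of Binomial Probabilities. *Annals of the Institute of Statistical Mathematics*, **10**, 29-35.

[10] Endres, D.M. and Schindelin, J.E. (2003) A New Metric for Probability Distributions. *IEEE Transactions on Information Theory*, **49**, 1858-1860.

[11] Liu, M.L., Kanitschar, F., Arqand, A. and Tan, E.Y.-Z. (2022) Lipschitz Continuity of Quantum-Classical Conditional Entropies with Respect to Angular Distance and Related Properties. arXiv:2210.04874.

[12] Mai, Q. and Zou, H. (2015) The Fused Kolmogorov Filter: A Nonparametric Model-Free Screening Method. *The Annals of Statistics*, **43**, 1471-1497.

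## Appendix

Call $|\sqrt{\hat\pi}-\sqrt\pi|$ the *root error* of an estimate $\hat\pi$ of a probability $\pi$. For a given covariate, write $m=RK_j$, and note that $R+K_j\le m$. By the Cauchy-Schwarz inequality, $\sum_{l,r}\sqrt{a_lb_r}$ and $\sum_{l,r}\sqrt{\hat p_{lr}}$ are both at most $\sqrt m$.

**Lemma 1.** If all $\hat a_l$ and $\hat b_r$ have root error at most $t$, then

$$|\hat e_j-e_j|\le\frac32\sum_{l,r}\sqrt{a_lb_r}\,\Big|\sqrt{\hat p_{lr}}-\sqrt{p_{lr}}\Big|+3\sqrt m\,t.$$

*Proof.* For $x\ge0$ we have $\ln(1+x^2)\le x$, because the left side vanishes at 0 and has derivative at most 1. Since $1/\ln2<3/2$, for $u>0$,

$$0\le\frac{\partial g}{\partial u}=\log\Big(1+\frac vu\Big)\le\frac32\sqrt{\frac vu}.$$

Integrating gives $|g(u',v)-g(u,v)|\le3\sqrt v\,|\sqrt{u'}-\sqrt u|$ for all $u,u',v\ge0$. By symmetry, this applies to each argument in turn:

$$\big|g(\hat p_{lr},\hat a_l\hat b_r)-g(p_{lr},a_lb_r)\big|\le3\sqrt{a_lb_r}\,\Big|\sqrt{\hat p_{lr}}-\sqrt{p_{lr}}\Big|+3\sqrt{\hat p_{lr}}\,\Big|\sqrt{\hat a_l\hat b_r}-\sqrt{a_lb_r}\Big|.$$

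The last absolute value is at most $2t$, since all margins lie in $[0,1]$. Sum over $l,r$ and use (2). ∎

**Lemma 2** (Okamoto [9])**.** If $N\hat\pi$ is binomial with parameters $N$ and $\pi$, then for $t>0$,

$$\Pr\big(|\sqrt{\hat\pi}-\sqrt\pi|>t\big)\le2\exp\{-Nt^2\}.$$

*Proof.* The case $\pi=0$ is trivial. Otherwise let $s=\sqrt\pi$, $y>0$ and $z=y/s$. Consider the event $\{\sqrt{\hat\pi}>y\}$ if $y>s$, and the event $\{\sqrt{\hat\pi}<y\}$ if $y<s$. Either one implies $z^{N\hat\pi}\ge z^{Ny^2}$. By Markov's inequality and $x\le\exp(x-1)$, its probability is at most

$$(1/z)^{Ny^2}\{1+s^2(z-1)\}^N\le\exp\{Ny^2(1/z-1)+Ns^2(z-1)\}=\exp\{-N(y-s)^2\}.$$

Take $y=s\pm t$. If $s-t\le0$, the lower tail is empty. ∎

**Proof of Theorem 3.1.** Fix $j$ and apply Lemma 2 to the proportions $\hat p_{lr}$, $\hat a_l$ and $\hat b_r$, of which there are at most $2m$. Outside an event of probability at most $4m\exp\{-Nt^2\}$, all have root error at most $t$. Lemma 1 then gives

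$$|\hat e_j-e_j|\le\tfrac92\sqrt m\,t. \tag{6}$$

Take $t=cN^{-\tau}/\sqrt{21RL}$. The right side is at most $cN^{-\tau}$, and $Nt^2=CN^{1-2\tau}$. A union bound over $j$ gives (3). Under (C3), any $j\in D\setminus\hat D$ has $e_j-\hat e_j>cN^{-\tau}$, so a union bound over $D$ gives (4). ∎

**Proof of Theorem 3.2.** Fix $j$ and $t>0$ with $Nt^2\ge2$, so that also $Nt\ge1$. Let $\tilde p_{lr}$ be the sample proportions formed with the population cut points $q_l$.

Apply Lemma 2 to the $\tilde p_{lr}$, the $\hat b_r$, and the $K_j-1$ proportions of observations with $x_{ij}\le q_l$. Outside an event of probability at most $4m\exp\{-Nt^2\}$, all have root error at most $t$, and hence ordinary error at most $2t$. We work outside that event.

The sets $\{i:x_{ij}\le q_l\}$ and $\{i:x_{ij}\le\hat q_l\}$ are nested. The number of observations on which they disagree is therefore the difference of their sizes, which by (1) is at most $2Nt+1\le3Nt$. An observation can enter or leave a cell only through such a disagreement at one of its two endpoints. Thus

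$$|\hat p_{lr}-p_{lr}|\le|\hat p_{lr}-\tilde p_{lr}|+|\tilde p_{lr}-p_{lr}|\le6t+2t=8t. \tag{7}$$

Also, (1) gives $|\hat a_l-a_l|\le2/N\le t^2$. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, each $\hat a_l$ has root error at most $t$, so Lemma 1 applies. By (C2′) and (7),

$$\sqrt{a_lb_r}\,\Big|\sqrt{\hat p_{lr}}-\sqrt{p_{lr}}\Big|\le\sqrt{\frac{p_{lr}}{c_1}}\,\Big|\sqrt{\hat p_{lr}}-\sqrt{p_{lr}}\Big|\le\frac{|\hat p_{lr}-p_{lr}|}{\sqrt{c_1}}\le\frac{8t}{\sqrt{c_1}}.$$

Therefore

$$|\hat e_j-e_j|\le\frac{12mt}{\sqrt{c_1}}+3\sqrt m\,t\le\frac{15mt}{\sqrt{c_1}}.$$

The restriction $Nt^2\ge2$ costs nothing, because otherwise $4m\exp\{-Nt^2\}>1$. Take $t=\sqrt{c_1}\,cN^{-\tau}/(15RJ)$, for which $Nt^2=C'N^{1-2\tau}$, and use the same two union bounds as before. ∎

**Proof of Theorem 3.3.** If the sum of the two maxima exceeds $2cN^{-\tau}$, then one of them exceeds $cN^{-\tau}$. If $D\not\subseteq\hat D$, then one of the two groups has lost an important covariate. In each case, add the bounds from Theorems 3.1 and 3.2. ∎

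**Proof of Theorem 3.4.** Choose $\gamma$ with $\kappa<\gamma<(1-\delta)/2$, and put $t=N^{-\gamma}$. Then $Kt\to0$, and $Nt^2\ge2$ for large $N$. Over all covariates, the exceptional events in the proofs of Theorems 3.1 and 3.2 have total probability at most $4PRK\exp\{-N^{1-2\gamma}\}$. This is summable in $N$, so by the Borel-Cantelli lemma, almost surely none of them occurs for large $N$.

For such $N$, every covariate with fixed cells satisfies (6). For quantile cells, (7) and the hypothesis of Lemma 1 were obtained without (C2′). By (7), each $\hat p_{lr}$ has root error at most $\sqrt{8t}$, so Lemma 1 gives

$$|\hat e_j-e_j|\le\tfrac32\sqrt{8RKt}+3\sqrt{RK}\,t.$$

Both bounds tend to zero uniformly in $j$. Finally, the sample gap and the population gap differ by at most $2\max_j|\hat e_j-e_j|$, so their lower limits agree almost surely. ∎
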